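\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Rk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\widetilde\delta}
\newcommand{\bd}{\bar\delta}

\title{Informative Missing Labels Change the Order of the Excess Error Rate in Semi-Supervised Classification}
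\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-class classification when labels are more likely to be missing for ambiguous observations. In regular parametric mixtures, such a partially classified sample is known to be able to outperform a completely classified one by a constant factor. We show that the gain can be a power of the sample size $n$ and that it needs no parametric model. For $\beta$-smooth log-posterior odds in $d$ dimensions with simple decision boundaries, we determine the minimax excess error rate, up to constants, throughout a family of mechanisms that contains the usual quadratic logistic model and deterministic abstention. The result gives a necessary and sufficient condition for a gain in order, and it allows the expert who withholds the labels to be inaccurate. The best order over all monotone mechanisms is $n^{-2\beta/(\beta+d-1)}$, against $n^{-2\beta/(2\beta+d)}$ with complete labels. Some fixed mechanisms, which may remove almost all labels, outperform every active learner with $n$ labels. For Weibull mixtures we obtain an exact expansion: under a common shape, withholding the single most ambiguous label reduces the excess error rate from order $n^{-1}$ to order $n^{-2}$.
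\end{abstract}

\section{Introduction}\label{sec:introduction}

We study semi-supervised classification when an expert tends to leave the ambiguous observations unlabelled. The pattern of missing labels then carries information about the decision boundary. Using the efficiency criterion of \citet{efron1975}, \citet{ahfock2020} found that in Gaussian discrimination this information can outweigh that of the lost labels. The effect has since been analysed for Weibull mixtures \citep{wu2026}, exponential mixtures \citep{zhou2026} and several classes \citep{setoudeh2026}. In the general likelihood theory of \citet{wang2026}, the excess error rate of a regular mixture has order $n^{-1}$, and the mechanism changes its coefficient.

These results compare Fisher information matrices for one fixed smooth mechanism in a parametric model. They do not say how large the gain can be, which mechanisms make it largest, or whether it survives without the parametric model. The hard-drive study of \citet{wu2026} raises all three questions. There the labels are removed deterministically, in order of ambiguity, by a committee trained on other data, and the Weibull mixture is only a working model. Under a deterministic mechanism there is no Fisher information to compare, and no label near the expert's boundary is ever seen.

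The closest work on orders of convergence is by \citet{yan2016}. They showed that abstentions can reduce the number of queries needed by an \emph{active} learner, with bounds that match up to logarithms. In their result the learner chooses the features, and the abstention probability is a function of the distance to the boundary along a known axis. Here the features are sampled at random, and the mechanism is symmetric only on the scale of the unknown log-posterior odds. A narrow region of missing labels may therefore contain too few observations, while a wide one does not determine the boundary inside it. We know of no earlier minimax rates that describe this trade-off.

There are four contributions. First, we find the order of the minimax excess error rate for every shape and width in a family of mechanisms, and for every level of expert error, with no logarithmic gap (Theorem~\ref{thm:main}). Second, we characterise when the partially classified sample is better in order, and we exhibit fixed mechanisms for which it is (Corollaries~\ref{cor:window} and~\ref{cor:fixed}). Third, we determine the largest possible gain over all monotone mechanisms with a given bound on the missing-label fraction (Theorem~\ref{thm:best}). Fourth, for Weibull mixtures with labels removed in order of ambiguity, we give an explicit rule whose excess error rate has order $n^{-2}$, and we compute its coefficient (Theorem~\ref{thm:weibull}).

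\section{A two-component mixture with smooth log-posterior odds}\label{sec:model}

\subsection{Model and Bayes' rule}

The feature is $Y\in[0,1]^d$ and the class is $Z\in\{1,2\}$. Write $p_Y=\pi_1f_1+\pi_2f_2$ for the feature density and $\delta=\log\{\pi_1f_1/(\pi_2f_2)\}$ for the log-posterior odds. The pair $(p_Y,\delta)$ determines the mixture. For a function $f$, let $\Cl_f$ be the rule that selects class 1 exactly where $f>0$, so that $\Cl_\delta$ is Bayes' rule. The error rate $R(\Cl)$ of a rule exceeds the Bayes error by
\begin{equation}\label{eq:excess}
R(\Cl)-\err=\int p_Y\,|\tanh(\delta/2)|\,\one\{\Cl\ne\Cl_\delta\}\dd y .
\end{equation}

Fix $\beta>1$ and put $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm is the largest of the suprema of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$. Let $\F$ consist of the functions $f$ with $\|f\|_{C^\beta}\le L$ such that
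\[
|f|+\|\nabla f\|\ge1/L\ \text{ on }[0,1]^d,\qquad |f|\ge1/L\ \text{ on the boundary of }[0,1]^d .
\]
The constant $L$ is fixed and sufficiently large in terms of $d$ and $\beta$.

\begin{assumption}[Smooth simple boundaries]\label{ass:model}
$\delta\in\F$ and $1/L\le p_Y\le L$.
\end{assumption}

This is a uniform, nonparametric form of the simple-boundary assumption of \citet{wu2026}. The decision boundary may have several components. Because $p_Y$ and $\delta$ vary separately, the features alone carry no information about Bayes' rule.

\subsection{The label-missingness model}

Let $M=1$ if the label is missing and $M=0$ otherwise. The data are $n$ independent copies of $(Y,M,(1-M)Z)$. Labels are missing at random (MAR): $M\perp Z\mid Y$, with $\Pr(M=1\mid Y=y)=q(y)$. For an intercept $\xi_0\in\mathbb R$ and a shape $\alpha\in(0,\infty]$, define
\[
\logit G_\alpha(z)=\xi_0-|z|^\alpha\quad(\alpha<\infty),\qquad G_\infty(z)=\one\{|z|\le1\}.
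\]

\begin{assumption}[Uncertainty-dependent missingness]\label{ass:miss}
For a width $w\in(0,1]$ and an error level $\zeta\ge0$,
\[
q(y)=G_\alpha\{\td(y)/w\},\qquad \td\in\F,\qquad \|\td-\delta\|_\infty\le\zeta .
\]
If $d=1$, then $nw\ge(\log n)^4$.
\end{assumption}

The unknown function $\td$ is the log-posterior odds as judged by the expert. The case $\alpha=2$, $\zeta=0$ is the model $\logit q=\xi_0+\xi_1\delta^2$ of \citet{ahfock2020} and \citet{wu2026}, with $\xi_1=-w^{-2}$. The case $\alpha=\infty$ is the optimal rejection rule of \citet{chow1970}.

Let $\Rk(\alpha,w,\zeta)$ be the infimum, over all sample rules $\widehat\Cl$, of the supremum of $\E\{R(\widehat\Cl)\}-\err$ under Assumptions~\ref{ass:model} and~\ref{ass:miss}. Let $\Rk_{\mathrm{CC}}$ be the same quantity for a completely classified sample of size $n$. We write $a\asymp b$ if, for all large $n$, the ratio $a/b$ lies between positive constants that depend only on $(d,\beta,L,\alpha,\xi_0)$. We write $a\ll b$ if $a/b\to0$.

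\section{Minimax excess error rate and relative efficiency}\label{sec:risk}

\subsection{The order of the excess error rate}

Set
\[
h=n^{-1/(2\beta+d)},\qquad \eps_*=n^{-\beta/(\beta+d-1)},
\]
and
\begin{equation}\label{eq:eps}
\eps_n=\min\bigl\{h^\beta,\ (nw)^{-\beta/(d-1)}+a_n\bigr\}+b_n .
\end{equation}
Terms with exponent $-\beta/(d-1)$ are read as zero when $d=1$. The other terms are
\[
a_n=\begin{cases}
(w^{2\alpha}/n)^{\beta/\{(1+2\alpha)\beta+d-1\}},&\alpha<1/2,\\[2pt]
\bigl[w/\{n\log(2+w/\eps_*)\}\bigr]^{\beta/(2\beta+d-1)},&\alpha=1/2,\\[2pt]
(w/n)^{\beta/(2\beta+d-1)}+(w^{2\alpha}/n)^{\beta/(2\beta+2\alpha+d-2)},&1/2<\alpha<\infty,\\[2pt]
\eps_*,&\alpha=\infty,
\end{cases}
\]
and
\[
b_n=\begin{cases}
0,&\alpha<\infty,\\
w^\beta,&\alpha=\infty,\ \beta\le2,\\
w^2\max(w,h)^{\beta-2},&\alpha=\infty,\ \beta>2.
\end{cases}
\]

\begin{theorem}[Minimax excess error rate]\label{thm:main}
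We have $\Rk_{\mathrm{CC}}\asymp h^{2\beta}$ and, uniformly in $w$ and $\zeta$,
\begin{equation}\label{eq:main}
\Rk(\alpha,w,\zeta)\asymp\eps_n^2+\min(\zeta,h^\beta)^2 .
\end{equation}
The upper bound is attained by a rule with the following properties.
\begin{enumerate}[label=(\alph*)]
\item It needs $w$ only to within a factor $L$. If $\alpha=2$, it needs only an upper bound on $|\xi_0|$.
\item If $d\ge2$, it does not depend on $\zeta$. If also $\alpha<\infty$, its expected excess error rate is $O(h^{2\beta})$ under every MAR mechanism with $q$ bounded away from one.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:prelim}--\ref{app:lower} contain the proof. The order of $\Rk_{\mathrm{CC}}$ is the familiar one for margin exponent one \citep{audibert2007} and serves as the benchmark.

The quantity $\eps_n$ is the accuracy with which the expert's boundary can be located. At most about $nw$ labels are missing, and the term $(nw)^{-\beta/(d-1)}$ is the cost of tracing a surface through that many points. The term $a_n$ reflects how sharply $q$ varies across the surface. The term $b_n$ arises because a deterministic expert reveals the two surfaces $\td=\pm w$ and hides every label between them. When $\beta>2$, labels outside this band estimate the curvature of the log-posterior odds. This reduces the error of interpolating between the two surfaces from $w^2$ to $w^2\max(w,h)^{\beta-2}$. Table~\ref{tab:orders} shows the resulting regimes in one case.

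\begin{table}[!ht]
\centering
\caption{Order of the minimax excess error rate for $d=\beta=2$ and $\zeta=0$. A completely classified sample gives $n^{-2/3}$.}
\label{tab:orders}
\begin{tabular}{@{}lcc@{}}
\toprule
Width & Quadratic logistic ($\alpha=2$) & Deterministic ($\alpha=\infty$)\\
\midrule
$w\le n^{-5/6}$ & $n^{-2/3}$ & $n^{-2/3}$\\
$n^{-5/6}\le w\le n^{-2/3}$ & $(nw)^{-4}$ & $(nw)^{-4}$\\
$n^{-2/3}\le w\le n^{-1/3}$ & $(w/n)^{4/5}$ & $n^{-4/3}$\\
$n^{-1/3}\le w\le n^{-1/4}$ & $(w/n)^{4/5}$ & $w^4$\\
$n^{-1/4}\le w\le n^{-1/12}$ & $w^2n^{-1/2}$ & $w^4$\\
$n^{-1/12}\le w\le1$ & $n^{-2/3}$ & $w^4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relative efficiency}

The minimax counterpart of asymptotic relative efficiency is the ratio $\Rk_{\mathrm{CC}}/\Rk(\alpha,w,\zeta)$.

\begin{corollary}[Condition for a gain in order]\label{cor:window}
Let $d\ge2$, and let $w$ and $\zeta$ depend on $n$. Then $\Rk_{\mathrm{CC}}/\Rk(\alpha,w,\zeta)\to\infty$ if and only if
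\[
h^{2\beta+1}\ll w\ll h^{1-1/\alpha}\qquad\text{and}\qquad\zeta\ll h^\beta .
\]
\end{corollary}

\begin{proof}
Since $n=h^{-(2\beta+d)}$, the relation $(nw)^{-\beta/(d-1)}\ll h^\beta$ is equivalent to $w\gg h^{2\beta+1}$. For $\alpha>1/2$, the relation $a_n+b_n\ll h^\beta$ is equivalent to $w\ll h^{1-1/\alpha}$. For $\alpha\le1/2$, both of these last relations always hold. Now apply \eqref{eq:main}.
\end{proof}

For the quadratic logistic model, the condition on the slope is $h^{-1}\ll|\xi_1|\ll h^{-4\beta-2}$. A fixed slope therefore changes at most the constant. This is a property of that particular shape, as the next result shows.

\begin{corollary}[Fixed mechanisms]\label{cor:fixed}
Fix $w$ and $\xi_0$. With constants that may depend on $w$,
\[
\Rk(\alpha,w,0)\asymp\begin{cases}
n^{-2\beta/\{(1+2\alpha)\beta+d-1\}},&\alpha<1/2,\\
(n\log n)^{-2\beta/(2\beta+d-1)},&\alpha=1/2,\\
n^{-2\beta/\{2\beta+d-2(1-\alpha)\}},&1/2<\alpha<1,\\
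n^{-2\beta/(2\beta+d)},&1\le\alpha<\infty,\\
1,&\alpha=\infty.
\end{cases}
\]
Thus the relative efficiency grows as a power of $n$ if and only if $\alpha<1$.
\end{corollary}

\begin{proof}
For fixed $w$ we have $(nw)^{-\beta/(d-1)}=O(a_n)$. Compare $a_n$ with $h^\beta$ in \eqref{eq:eps}, and note that $b_n\asymp1$ when $\alpha=\infty$.
\end{proof}

The intercept in Corollary~\ref{cor:fixed} is arbitrary, so the gain persists when, say, 99\% of the labels are missing. For $d=1$ and $\alpha\le1/2$, the orders are the squares of the classical rates for locating a cusp in a parametric model \citep{ibragimov1981}.

\begin{remark}[Comparison with active learning]\label{rem:active}
Suppose that a learner chooses $n$ features sequentially and receives all their labels. Its minimax excess error rate is at least of order $n^{-2\beta/(2\beta+d-1)}$. This follows from the argument of \citet{castro2008}, which is recalled in Appendix~\ref{app:lower}. For $\alpha\le1/2$, a passive partially classified sample is therefore better in order than any such learner.
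\end{remark}

\begin{remark}[Role of the expert's accuracy]
The condition $\zeta\ll h^\beta$ identifies the source of the gain. The expert must know $\delta$ more accurately than $n$ labels would reveal it, and the missing-label pattern passes on this knowledge down to the accuracy $\eps_n$. By part (b) of Theorem~\ref{thm:main}, when $d\ge2$ the analyst need not know whether the expert is that accurate.
\end{remark}

\subsection{The best monotone mechanism}

In the two-class case, every mechanism that increases with posterior entropy has the form $q=G(|\delta|)$ with $G$ nonincreasing. Let $\Rk(G)$ be the minimax excess error rate when $G$ is known. Let $\mathcal G_\gamma$ consist of the nonincreasing $G:[0,\infty)\to[0,1]$ whose expected missing-label fraction is at most $\gamma$ for every mixture in Assumption~\ref{ass:model}. No continuity is required, and $G$ may depend on $n$.

\begin{theorem}[Largest possible gain]\label{thm:best}
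Uniformly in $\gamma\in(0,1]$, with $n\gamma\ge(\log n)^5$ if $d=1$,
\[
\inf_{G\in\mathcal G_\gamma}\Rk(G)\asymp\min\bigl\{h^\beta,\ (n\gamma)^{-\beta/(d-1)}+\eps_*\bigr\}^2 .
\]
For $d\ge2$, every shape $\alpha$ attains this order with a width $w\asymp\min(\gamma,\eps_*)$. For $d=1$, the order is $n^{-2}$ and $\alpha=\infty$ attains it.
\end{theorem}

The theorem is proved in Appendix~\ref{app:lower}. In particular, no monotone mechanism improves on $n^{-2\beta/(\beta+d-1)}$, and for $d\ge2$ the quadratic logistic model reaches this order at a suitable slope. The accuracy $\eps_*$ is the classical one for recovering a smooth set from noise-free observations \citep{korostelev1993}. A completely classified sample would need of order $n^{(2\beta+d)/(\beta+d-1)}$ observations to match it, which is $n^2$ when $d=\beta=2$.

\section{Weibull mixtures with labels removed in order of ambiguity}\label{sec:weibull}

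Now let $Y>0$ follow a two-component Weibull mixture with $K\ge1$ simple decision boundaries $y_1<\dots<y_K$. \citet{wu2026} showed that $K=1$ under a common shape and $K=2$ under unequal shapes. In both cases $|\delta|$ is bounded away from zero outside any neighbourhood of the boundaries. They also obtained an excess error rate of order $n^{-1}$ for each of their likelihood estimators.

Suppose that the $k$ observations with the smallest values of $|\delta(Y_i)|$ are left unlabelled. This is the design of their hard-drive study, with an exact ranking in place of the committee. Sort the sample. For each maximal run of unlabelled observations, average four values: the first and last members of the run, which may coincide, and its two labelled neighbours. The \emph{midpoint rule} $\widehat\Cl_{\mathrm{mid}}$ places a boundary at each average and assigns each resulting interval to its most frequent observed class. It is defined arbitrarily if a neighbour is absent or a vote is tied.

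\begin{theorem}[Expected error rate of the midpoint rule]\label{thm:weibull}
Let $1\le k=o(n^{1/2})$. If $K=2$, suppose also that $k/\log n\to\infty$. Then
\[
\E\{R(\widehat\Cl_{\mathrm{mid}})\}-\err=\frac1{16n^2}\sum_{j=1}^K\frac{|\delta'(y_j)|}{p_Y(y_j)}+o(n^{-2}).
\]
\end{theorem}

Appendix~\ref{app:weibull} contains the proof. The summands are the reciprocals of the boundary weights in the expansion of \citet{wu2026}. Under a common shape one missing label suffices, and the rule estimates no Weibull parameter. Under unequal shapes, the condition on $k$ ensures that both boundaries receive a missing label.

\section{Discussion}\label{sec:discussion}

The constant-factor gains found for regular parametric mixtures are one case of a larger effect. A sufficiently sharp mechanism changes the order of the excess error rate, and it does so without a parametric model for the classes. The gain is limited by the number of missing labels, the width of the region in which they lie, and the accuracy of the expert. Theorem~\ref{thm:main} gives the order of each limitation, and Theorem~\ref{thm:best} bounds what any monotone mechanism can achieve.

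The rule behind Theorem~\ref{thm:main} establishes what is attainable and is not offered as an algorithm. It uses $\beta$, $L$, $\alpha$ and the order of $w$, and also $\xi_0$ when $\alpha$ is finite and different from 2. We have not treated adaptation to these quantities, or scalar features with $nw<(\log n)^4$ outside Theorem~\ref{thm:weibull}. Nor do we claim that the coefficient in Theorem~\ref{thm:weibull} is the smallest possible.

\appendix

\section{Preliminary results}\label{app:prelim}

In Appendices~\ref{app:prelim}--\ref{app:lower}, constants depend only on $(d,\beta,L,\alpha,\xi_0)$, and $n$ exceeds such a constant. The unnumbered constants $c,C>0$ may change from line to line. We write $\|u\|_B=\sup_B|u|$, $B_\rho=[-\rho,\rho]^d$ and $X_\rho=[-\rho,\rho]^{d-1}$; the last is a single point if $d=1$. By \eqref{eq:excess}, the excess error rate is within constant factors of
\[
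\Ls(\Cl)=\int|\delta|\,\one\{\Cl\ne\Cl_\delta\}\dd y .
\]

\subsection{Local coordinates}

Let $g\in\F$ and $|g(y)|\le r_0$, where $r_0$ is a small constant. Then $y$ is at distance at least $c$ from the boundary of $[0,1]^d$. After permuting the coordinates, $|\partial_dg|\ge c$ on a cube of fixed size centred at $y$. On that cube,
\[
y'\longmapsto(x,t)=(y_1'-y_1,\dots,y_{d-1}'-y_{d-1},\,g(y'))
\]
is a diffeomorphism whose image contains $B_{2r_0}$. Its inverse $\Phi$ has Jacobian bounded away from zero and infinity, and $\|f\circ\Phi\|_{C^\beta}\le C$ on $B_{2r_0}$ for all $f\in\F$. Both maps are Lipschitz. Hence there are a constant $C_0$ and a power of two $C_1\ge2$ such that the cube $W_\rho$ with centre $y$ and half-side $C_0\rho$ satisfies
\begin{equation}\label{eq:window}
\Phi(B_\rho)\subset W_\rho\subset\Phi(B_{C_1\rho})\qquad\text{if }|g(y)|\le\rho\le r_0/C_1 .
\end{equation}
For general $y$, we intersect $W_\rho$ with $[0,1]^d$.

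For any cube $Q$ of side $\rho\le1$, we have $\vol(Q\cap\{|g|\le t\})\le C\rho^{d-1}\min(\rho,t)$. This is trivial for $t>r_0$. Otherwise it follows by covering the set with boundedly many of the above cubes and integrating along the distinguished coordinate. Consequently, for nonincreasing $\phi\ge0$,
\begin{equation}\label{eq:volume}
\int_Q\phi(|g|)\dd y\le C\rho^{d-1}\int_0^\rho\phi(t)\dd t .
\end{equation}

\begin{lemma}[Large values on a common cell]\label{lem:cell}
Let $B$ be a box with sides at most $2\rho$, and let $B'$ be a sub-box whose sides are at least a quarter of those of $B$. Let $\|u_1\|_{C^\beta},\|u_2\|_{C^\beta}\le C$. There are constants $N$, $A_0$ and $c$ with the following property. Cut $B'$ into cells by dividing each side into $N$ equal parts. If $\|u_1\|_B,\|u_2\|_B\ge a\ge A_0\rho^\beta$, then $|u_1|,|u_2|\ge ca$ throughout one cell.
\end{lemma}

\begin{proof}
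Each $u_i$ is within $C\rho^\beta$ of a polynomial $P_i$ of degree at most $\ell$, and $\|P_i\|_B\ge a/2$. Map $B$ affinely onto the unit cube and put $\bar P_i=P_i/\|P_i\|_B$. A product of nonzero polynomials does not vanish identically on a box, so compactness gives $\|\bar P_1\bar P_2\|_{B'}\ge c$. The product has a bounded gradient. For large $N$ its absolute value is therefore at least $c/2$ throughout a cell, and the same then holds for each factor. Take $A_0$ large enough to absorb the approximation error.
\end{proof}

\subsection{The critical scale}

For a scale $\rho>0$, write $\eta=\rho^\beta$ and $s=\min(\rho,w)$. Define
\[
J_0(\rho)=\begin{cases}
\eta^{1+2\alpha}w^{-2\alpha},&\alpha<1/2,\\
\eta^2w^{-1}\log(2+s/\eta),&\alpha=1/2,\\
\eta^2s^{2\alpha-1}w^{-2\alpha},&1/2<\alpha<\infty,\\
\eta,&\alpha=\infty,
\end{cases}
\qquad
\begin{aligned}
J(\rho)&=\min\{w,J_0(\rho)\},\\
I(\rho)&=n\rho^{d-1}J(\rho).
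\end{aligned}
\]
The ratio $J_0(\rho)/\rho$ is nondecreasing. Let $r$ solve $I(r)=1$. Solving separately for the two terms of the minimum gives $r^\beta\asymp(nw)^{-\beta/(d-1)}+a_n$. For $\alpha=1/2$, this uses $\log(2+s/\eta)\asymp\log(2+w/\eps_*)$ at $\eta=a_n$. Thus
\begin{equation}\label{eq:eps-r}
\eps_n\asymp\min(h,r)^\beta+b_n .
\end{equation}
For $\rho\le1$, considering $w\le\eta$ and $w>\eta$ in turn gives
\begin{equation}\label{eq:J}
J(\rho)\le C\min(w,\eta),\qquad
J(\rho)\asymp\frac{\eta^2}{(w+\eta)^{2\alpha}}\int_0^s(t+\eta)^{2\alpha-2}\dd t\quad(\alpha<\infty).
\end{equation}
The first bound implies that $r^\beta$ and $\eps_n$ are at least $c\eps_*\ge c/n$.

\subsection{An estimator based on the observed labels}

Divide $[0,1]^d$ into equal cubes $Q$ of side $\bar h\ge h$. In each cube, regress $\one\{Z_i=1\}$ on the polynomials of degree at most $\ell$ by least squares, using the labelled observations. Truncate the fit to the values whose logits lie in $[-L,L]$, and let $\bd$ be its logit. Put $e=\bd-\delta$ and
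\[
U=\int|e|\,\one\{|\delta|\le2|e|\}\dd y ,
\]
so that $\Ls(\Cl_{\bd})\le U$.

\begin{lemma}[Accuracy of the preliminary estimator]\label{lem:pilot}
Suppose that $q\le1-c$ on at least half the volume of each cube. Then $\E\|e\|_Q^3\le C\bar h^{3\beta}$ and $\E U\le C\bar h^{2\beta}$. If $d\ge2$ and $\bar h\le2h$, then $\Pr(U>C_2h^{2\beta})\le Cn^{-3}$ for a constant $C_2$.
\end{lemma}

\begin{proof}
Use monomials rescaled to $Q$. By compactness, a polynomial with unit coefficient vector has squared integral at least $c$ over any half of the unit cube. The expected Gram matrix is therefore at least $cn\bar h^d$ times the identity. Since $n\bar h^d\ge h^{-2\beta}$, Bernstein's inequality gives an event of probability $1-O(n^{-4})$ on which every Gram matrix has such a lower bound and every cube contains at most $Cn\bar h^d$ observations.

Condition on values of $(Y_i,M_i)_{i\le n}$ in this event. The fits are independent across cubes. Their coefficients differ from the Taylor coefficients of $\Pr(Z=1\mid Y)$ by a bias $O(\bar h^\beta)$ and a sub-Gaussian term of scale $C(n\bar h^d)^{-1/2}\le C\bar h^\beta$. Hence, conditionally,
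\begin{equation}\label{eq:subg}
\E\exp(c\|e\|_Q^2/\bar h^{2\beta})\le2 .
\end{equation}
As $|e|\le2L$, the third-moment bound follows. The integrand of $U$ then has expectation at most $C\min(\bar h^\beta,\bar h^{3\beta}/\delta^2)$, and \eqref{eq:volume} bounds $\E U$.

For the last claim, \eqref{eq:subg} and $\beta>1$ give $\max_Q\|e\|_Q\le\bar h$ with probability $1-O(n^{-3})$. Then only the cubes that meet $\{|\delta|\le2\bar h\}$ contribute to $U$. By \eqref{eq:volume} there are at most $C\bar h^{1-d}$ of them, and each contributes at most $C\bar h^{d-1}\|e\|_Q^2$. By \eqref{eq:subg} and independence, the sum of $\|e\|_Q^2$ over these cubes exceeds $C\bar h^{2\beta+1-d}$ with conditional probability at most $\exp(-\bar h^{1-d})$.
\end{proof}

The hypothesis of the lemma always holds for $\alpha<\infty$. By \eqref{eq:volume}, it holds for $\alpha=\infty$ if $\bar h\ge C_3w$, where $C_3\ge1$ is a constant. The case $q=0$ gives $\Rk_{\mathrm{CC}}\le Ch^{2\beta}$.

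\section{Proof of the upper bound}\label{app:upper}

The rule is given a number $w_0$ with $w\in[w_0/L,Lw_0]$, and it computes all tuning quantities from this interval. That changes them only by bounded factors, so we write them in terms of $w$.

If $\alpha=\infty$ and $C_3w>h$, use $\Cl_{\bd}$ with $C_3w\le\bar h\le2C_3w$, or any rule if $C_3w>1$. Its expected loss is at most $Cw^{2\beta}\le Cb_n^2$ for every $\zeta$. From now on, $C_3w\le h$ if $\alpha=\infty$, and $h\le\bar h\le2h$.

\subsection{A local decision}

\begin{lemma}[Sign of the expert's log-posterior odds]\label{lem:local}
Let $\zeta\le h^\beta$. If $d=1$, assume only that $nw\ge(\log n)^{5/2}$. For each $y$ there is a statistic $T(y)\in\{-1,0,1\}$ such that, with probability at least $0.9$, both of the following hold: $T(y)\td(y)\ge0$, and $T(y)\ne0$ if $|\td(y)|>C\eps_n$.
\end{lemma}

\begin{proof}
We choose large constants in the order $K_0,A,K_1,K_2,K_3$. Consider the scales $\rho_j=2^jK_3r$, $j\ge0$, that do not exceed $h$. There are $O(\log n)$ of them. We have $I(\rho_j)\ge2^jK_3$ for $d\ge2$ and $I(\rho_j)\ge\min(nw,2^jK_3)$ for $d=1$. In both cases,
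\begin{equation}\label{eq:growth}
I(\rho_j)\ge cK_3(j+1)^2 .
\end{equation}

\emph{Step 1: definition of $T(y)$.}
For $\alpha<\infty$ we use a weighted, multiscale form of the minimum-distance method of \citet{yatracos1985}. Put $\bar\alpha=\min(\alpha,1)$ and, at the scale $\rho=\rho_j$,
\[
\varphi_j(t)=(|t|+\eta)^{\bar\alpha-1},\qquad V_j=n\rho^{d-1}\int_0^s\varphi_j(t)^2\dd t .
\]
A \emph{test function} at this scale has the form $g=\varphi_j(P)\one_{S\cap W_\rho}$. Here $P$ is a polynomial of degree at most $\ell$, and $S$ is a Boolean combination of four polynomial inequalities of degree at most $2\ell$. Call $g$ \emph{admissible} for $f$ if $g\le K_1\varphi_j(f)$ pointwise.

A pair $(f,w')\in\F\times[w_0/L,Lw_0]$ gives the mechanism $q_f=G_\alpha(f/w')$. Call the pair \emph{feasible} if
\begin{equation}\label{eq:F1}
\|f-\bd\|_{W_{C_1h}}\le K_0h^\beta
\end{equation}
and if it agrees with the missing-label pattern in the following sense. For $\alpha=\infty$, we require $M_i=q_f(Y_i)$ for all $i$. For $\alpha<\infty$, we require
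\begin{equation}\label{eq:F2}
\Bigl|\sum_{i=1}^ng(Y_i)\{M_i-q_f(Y_i)\}\Bigr|\le K_2(j+1)V_j^{1/2}
\end{equation}
for every $j$ and every test function at scale $\rho_j$ that is admissible for $f$. If feasible pairs exist and all give $f(y)$ the same nonzero sign, let $T(y)$ be that sign. Otherwise let $T(y)=0$. All families here are Borel-parametrised, so these definitions are universally measurable.

\emph{Step 2: $(\td,w)$ is feasible with probability at least $0.98$.}
The window in \eqref{eq:F1} meets boundedly many grid cubes. By Lemma~\ref{lem:pilot} and $\zeta\le h^\beta$, the function $\td$ satisfies \eqref{eq:F1} with probability at least $0.99$ when $K_0$ is large. For $\alpha=\infty$ nothing more is needed.

For $\alpha<\infty$ we use the following maximal inequality. If $\Psi$ is a VC-subgraph class of centred functions of independent, identically distributed observations $O_i$, with envelope $\bar\psi$, then
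\[
\E\sup_{\psi\in\Psi}\Bigl|\sum_i\psi(O_i)\Bigr|^2\le Cn\E\bar\psi^2,
\]
where $C$ depends only on the VC index \citep[Theorems 2.6.7 and 2.14.1]{vdvw1996}. The subgraphs of the test functions are Boolean combinations of boundedly many positivity sets from a vector space of bounded dimension. They therefore have a bounded VC index, and this persists after multiplication by the fixed function $M-q(Y)$ \citep[Lemmas 2.6.15, 2.6.17 and 2.6.18]{vdvw1996}. For the functions admissible for $\td$, an envelope is $K_1|M-q|\varphi_j(\td)\one_{W_\rho}$. By \eqref{eq:volume}, its second moment is at most
\[
CK_1^2\rho^{d-1}\int_0^\rho\varphi_j(t)^2G_\alpha(t/w)\dd t\le CK_1^2V_j/n,
\]
because $\varphi_j$ is nonincreasing on $[0,\infty)$ and $G_\alpha$ is integrable. Thus \eqref{eq:F2} fails at some scale with probability at most $C(K_1/K_2)^2\sum_j(j+1)^{-2}\le0.01$.

When $(\td,w)$ is feasible, $T(y)\td(y)\ge0$. Put $t_0=\td(y)$. It remains to show that, outside a further event of probability $0.01$, the existence of a feasible pair with $f(y)t_0\le0$ implies $|t_0|\le C\eps_n$.

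\emph{Step 3: reduction to the boundary.}
Fix such a pair. By \eqref{eq:F1}, $|t_0|\le2K_0h^\beta\le h$. In view of \eqref{eq:eps-r}, this finishes the proof if $K_3r>h$. Otherwise, use the local coordinates of $\td$ at $y$ and put $F=f\circ\Phi$. Then $\|F-t\|_{B_{C_1h}}\le2K_0h^\beta$. By Taylor approximation and the equivalence of norms on polynomials, the derivatives of $F-t$ of order $i\le\ell$ are $O(h^{\beta-i})$. Hence, on $B_{C_1h}$,
\begin{equation}\label{eq:derivs}
\tfrac12\le\partial_tF\le2,\qquad\text{and}\qquad|\partial_t^2F|\le Ch^{\beta-2}\ \text{ if }\beta>2 .
\end{equation}
Since $F(0,t_0)t_0\le0$, it follows that $|t_0|\le2|F(0,0)|$. We bound $F(0,0)$ in the next two steps. The events used there do not depend on $(f,w')$.

\emph{Step 4: deterministic mechanism.}
Let $\alpha=\infty$ and $\rho=\rho_0$. Cut $X_\rho$ into the cells $X'$ of Lemma~\ref{lem:cell}, in dimension $d-1$. Consider the sets
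\[
X'\times[w-\min(w,\eta),w],\qquad X'\times(w,w+\eta],
\]
and their reflections in $t=0$. Each has probability at least $cI(\rho)/n$. By \eqref{eq:growth}, for large $K_3$ they all contain an observation with probability at least $0.99$. Assume that they do.

Suppose that $\bigl||F(0,w)|-w'\bigr|\ge A\eta$. For large $A$, Lemma~\ref{lem:cell} applied to $F(\cdot,w)\pm w'$ gives a cell $X'$ on which $\bigl||F(x,w)|-w'\bigr|>2\eta$. By \eqref{eq:derivs}, $|F|-w'$ then has constant sign on $X'\times[w-\eta,w+\eta]$. This set contains both a labelled and an unlabelled observation, which contradicts feasibility. The same argument applies at $-w$, so
\[
\bigl||F(0,\pm w)|-w'\bigr|<A\eta .
\]
If $w\le2A\eta$, then $|F(0,0)|\le w'+A\eta+2w\le C\eta$. If $w>2A\eta$, then $F(0,w)-F(0,-w)\ge w>2A\eta$, while the two absolute values differ by less than $2A\eta$. Therefore $|F(0,w)+F(0,-w)|<2A\eta$. Moreover,
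\[
|F(0,w)+F(0,-w)-2F(0,0)|\le Cb_n,
\]
by the H\"older continuity of $\partial_tF$ if $\beta\le2$ and by \eqref{eq:derivs} if $\beta>2$. In both cases $|F(0,0)|\le C(\eta+b_n)\le C\eps_n$.

\emph{Step 5: logistic mechanisms.}
Let $\alpha<\infty$. At each scale $\rho=\rho_j$, consider the numbers $s_k=2^{-k}s$, $k\ge0$, that are at least $\min(\eta,w)$. Cut each layer $X_\rho\times[s_k/2,s_k]$ into the cells of Lemma~\ref{lem:cell}. Assume that, for all $j$ and $k$, every cell contains at least $cn\rho^{d-1}s_k$ observations. By Chebyshev's inequality, \eqref{eq:J} and \eqref{eq:growth}, this fails with probability at most
\[
\sum_j\frac{C}{n\rho_j^{d-1}\min(\rho_j^\beta,w)}\le\sum_j\frac C{I(\rho_j)}\le\frac C{K_3}\le0.01 .
\]

Suppose that $|F(0,0)|\ge A\rho_0^\beta$, where $A\ge2K_0$. Let $\rho=\rho_j$ be the largest scale for which $\|F(\cdot,0)\|_{X_\rho}\ge A\eta$. Then
\begin{equation}\label{eq:stopping}
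\|F(\cdot,0)\|_{X_{C_1\rho}}\le AC_1^\beta\eta .
\end{equation}
This follows from maximality if $C_1\rho\le h$, and from Step 3 otherwise. In particular $|t_0|\le2AC_1^\beta\eta\le\rho$, so \eqref{eq:window} applies. With \eqref{eq:derivs}, it gives $|f|\le AC_1^\beta\eta+2|\td|$ on $W_\rho$.

Put $\lambda=w/w'\in[L^{-2},L^2]$, so that $q_f=G_\alpha(\lambda f/w)$. Let $P$ and $P_f$ be the Taylor polynomials of $\td$ and $\lambda f$ at $y$. Their errors on $W_\rho$ are at most $C_4\eta$, for a constant $C_4\ge1$. Define
\[
S_\pm=\{\pm(|P_f|-|P|)\ge2C_4\eta\},\qquad g_\pm=\varphi_j(P)\one_{S_\pm\cap W_\rho}.
\]
If $K_1$ is large in terms of $A$, both test functions are admissible for $f$ and for $\td$. On each of $S_+\cap W_\rho$ and $S_-\cap W_\rho$, the difference $q_f-q$ has constant sign. Subtracting the two instances of \eqref{eq:F2} therefore gives
\begin{equation}\label{eq:small}
\sum_{i=1}^n(g_++g_-)(Y_i)\,|q_f(Y_i)-q(Y_i)|\le4K_2(j+1)V_j^{1/2}.
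\end{equation}

We now bound the left side from below. Apply Lemma~\ref{lem:cell} to $\lambda F\pm t$, with $B=X_\rho\times[-s_k,s_k]$ and with $B'$ the $k$th layer. Both functions have norm at least $\lambda A\eta$ on $B$. For large $A$, each layer thus has a cell on which $\bigl||\lambda F|-t\bigr|\ge4C_4\eta$. The image of this cell lies in $(S_+\cup S_-)\cap W_\rho$, and there $g_++g_-\ge c\varphi_j(t)$.

If $z,t\ge0$ and $|z-t|\ge\eta$, then $|z^\alpha-t^\alpha|\ge c\eta(t+\eta)^{\alpha-1}$. Also $\logit q\in[\xi_0-1,\xi_0]$ on the cell, because $t\le w$. Hence, on the cell,
\[
|q_f-q|\ge c\min\Bigl\{1,\frac{\eta(t+\eta)^{\alpha-1}}{w^\alpha}\Bigr\}\ge c\,\frac{\eta(t+\eta)^{\alpha-1}}{(w+\eta)^\alpha}.
\]
Sum over the layers, noting that the smallest $s_k$ is less than $2\eta$. The left side of \eqref{eq:small} is at least
\begin{equation}\label{eq:large}
cn\rho^{d-1}\frac{\eta}{(w+\eta)^\alpha}\int_0^s(t+\eta)^{\alpha+\bar\alpha-2}\dd t\ \ge\ c\{V_jI(\rho_j)\}^{1/2}.
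\end{equation}
For $\alpha\le1$, the last inequality is immediate from \eqref{eq:J}. For $\alpha>1$, use also $\int_0^s(t+\eta)^p\dd t\asymp s(s+\eta)^p$ for $p\ge0$. Together, \eqref{eq:small} and \eqref{eq:large} give $I(\rho_j)\le CK_2^2(j+1)^2$. For large $K_3$ this contradicts \eqref{eq:growth}. Thus $|F(0,0)|<A\rho_0^\beta\le C\eps_n$.

\emph{Step 6: unknown intercept when $\alpha=2$.}
Let each candidate also include an intercept $\xi_0'$ in the given bounded range. Only the sets $S_\pm$ and the lower bound in Step 5 change. Now $\logit q-\logit q_f=v/w^2$, where
\[
v=\lambda^2F^2-t^2+w^2(\xi_0-\xi_0').
\]
Put $a=\|F(\cdot,0)\|_{X_\rho}\ge A\eta$ and $B=X_\rho\times[-s,s]$. We have
\[
v(x,t)-v(x,-t)=\lambda^2\{F(x,t)-F(x,-t)\}\{F(x,t)+F(x,-t)\}.
\]
On the layer $k=0$, the first factor in braces is at least $s/2$. By Lemma~\ref{lem:cell}, the second is somewhere at least $ca$ in absolute value. Hence $\|v\|_B\ge cas$. If $a/s$ exceeds a large constant, then $s=w$ by \eqref{eq:stopping}, and evaluation at $t=0$ gives $\|v\|_B\ge ca^2$. Thus $\|v\|_B\ge ca(a+s)$ in all cases.

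On $B$, the function $v$ is within $C\eta(a+s)$ of a polynomial of degree at most $2\ell$. For large $N$ and $A$, the argument of Lemma~\ref{lem:cell} gives a cell of the layer $k=0$ on which $|v|\ge ca(a+s)$. Take
\[
S_\pm=\bigl\{\pm\bigl(P_f^2-P^2+w^2(\xi_0-\xi_0')\bigr)\ge2C_4\eta(|P_f|+|P|+C_4\eta)\bigr\}.
\]
Then $v$ has constant sign on each $S_\pm\cap W_\rho$, and for large $A$ these sets cover the cell. On the cell, $|q_f-q|\ge c\eta(s+\eta)/(w+\eta)^2$. This one cell gives \eqref{eq:large}, and the proof ends as before.
\end{proof}

\subsection{From local decisions to the expected error rate}

We combine majority votes over several block sizes, following the idea of \citet{devroye2016}. For each $m\le m^*=\lceil10\log n\rceil$, form $m$ disjoint blocks of size $\lfloor n/m\rfloor$ and compute $T(y)$ in each. Take the largest $m$ for which more than half of the blocks return the same nonzero sign, and let $\widehat\Cl(y)$ be the corresponding class. If there is no such $m$, select class 1.

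Suppose that $\zeta\le h^\beta$. The hypotheses of Lemma~\ref{lem:local} hold in every block, since $h$ increases as the sample size falls and since $nw\ge(\log n)^4$ when $d=1$. By \eqref{eq:eps}, $\eps_{\lfloor n/m\rfloor}\le Cm^\beta\eps_n$. By Hoeffding's inequality, the conclusion of the lemma holds in more than half of the $m$ blocks with probability at least $1-e^{-0.32m}$. In that event there is no majority for the wrong sign. There is a majority for the sign of $\td(y)$ if also $|\td(y)|>Cm^\beta\eps_n$.

Let $m_0$ be the largest $m\le m^*$ satisfying this inequality, or zero if there is none. A union bound over $m\ge m_0$ gives
\[
\Pr\{\widehat\Cl(y)\ne\Cl_{\td}(y)\}\le C\exp\{-c(|\td(y)|/\eps_n)^{1/\beta}\}+Cn^{-3}.
\]
Where $|\delta|>2\zeta$, the functions $\delta$ and $\td$ have the same sign and $|\delta|\le2|\td|$. By \eqref{eq:volume},
\begin{equation}\label{eq:trust}
\E\Ls(\widehat\Cl)\le\int|\delta|\one\{|\delta|\le2\zeta\}\dd y+2\int|\td|\Pr(\widehat\Cl\ne\Cl_{\td})\dd y\le C(\zeta^2+\eps_n^2).
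\end{equation}
If $\zeta>h^\beta$, use $\Cl_{\bd}$ instead. This proves the upper bound in \eqref{eq:main}, with part (a).

\subsection{Unknown accuracy of the expert}

Let $d\ge2$, and compute $D=\int|\bd|\one\{\widehat\Cl\ne\Cl_{\bd}\}\dd y$. Return $\widehat\Cl$ if $D\le5C_2h^{2\beta}$, and $\Cl_{\bd}$ otherwise. Where $|\delta|>2|e|$, the functions $\delta$ and $\bd$ have the same sign and differ by at most a factor of two. Elsewhere, $|\delta|\le2|e|$ and $|\bd|\le3|e|$. Hence
\[
\Ls(\widehat\Cl)\le2D+2U,\qquad D\le2\Ls(\widehat\Cl)+3U .
\]
By the first inequality, the returned rule always has loss at most $10C_2h^{2\beta}+2U$. Its expected loss is therefore $O(h^{2\beta})$ under every mechanism to which Lemma~\ref{lem:pilot} applies. By the second, if $\widehat\Cl$ is rejected and $U\le C_2h^{2\beta}$, then $\Ls(\widehat\Cl)\ge C_2h^{2\beta}\ge\Ls(\Cl_{\bd})$. The expected loss is thus also at most $\E\Ls(\widehat\Cl)+Cn^{-3}$. With \eqref{eq:trust}, this proves part (b). \qed

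\section{Proof of the lower bounds and of Theorem~\ref{thm:best}}\label{app:lower}

We use Assouad's method \citep[Chapter 2]{tsybakov2009}. Let $p_Y=1$. Choose a smooth convex body inside $(0,1)^d$ with a flat face. Let $\delta_0$ be smooth, equal to the signed distance near the surface of the body, and nonzero elsewhere. In suitable Cartesian coordinates $(x,t)$, we have $\delta_0=t$ on $B_{r_1}$ for a constant $r_1\le1$. Since $L$ is large, $\F$ contains a $C^\beta$ neighbourhood of $\delta_0$.

For $\rho\le r_1$, set
\[
u(x,t)=a\rho^\beta\psi(x/\rho)\chi(t/\rho).
\]
Here $\psi$ is smooth, takes values in $[0,1]$, is supported in $X_1$, and equals one on $X_{1/2}$. The profile $\chi$ is supported in $[-1,1]$, has bounded $C^\beta$ norm, and satisfies $0<\chi(0)\le1$. Take at least $c\rho^{1-d}$ translates of $u$ in the $x$ directions, with non-overlapping supports in $B_{r_1}$. The hypotheses are obtained by adding to $\delta_0$ any subset of these translates. For a small constant $a\le1$, they belong to $\F$, and $|\partial_tu|\le1/4$.

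Put $u_0=a\rho^\beta\chi(0)$. Two hypotheses that differ in one translate have opposite signs, and absolute values at least $u_0/4$, on a translate of $X_{\rho/2}\times[-u_0/2,-u_0/4]$. Let $H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$ be the squared Hellinger distance between their laws for one observation. If $nH^2\le C$, then at each point of this set the two error probabilities of any rule sum to at least $\frac12(1-H^2/2)^{2n}\ge c$. Averaging over the hypotheses and summing over the translates shows that the minimax excess error rate is at least
\begin{equation}\label{eq:assouad}
c\{\rho^\beta\chi(0)\}^2,\qquad\text{provided that }nH^2\le C\text{ for all neighbouring hypotheses}.
\end{equation}

The observation is a function of $(Y,Z,M)$, and $Z\perp M\mid Y$. Therefore
\begin{equation}\label{eq:hell}
H^2\le C\rho^{2\beta+d}+\int_{X_\rho}H_x^2\dd x ,
\end{equation}
where $H_x^2$ is the integral over $|t|\le\rho$ of the squared Hellinger distance between the two Bernoulli laws of $M$. Unless stated otherwise, $\td=\delta$ and $\chi=\chi_0$, a fixed smooth profile with $0\le\chi_0\le\chi_0(0)=1$. Then $0\le u\le\eta$.

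\emph{Any monotone mechanism.} Let $q=G(|\delta|)$ with $G$ nonincreasing. The squared Hellinger distance between Bernoulli laws is at most twice the absolute difference of their means. The function $G(|\cdot|)$ has total variation at most two. The map $t\mapsto t+u(x,t)$ takes $[-\rho,\rho]$ onto itself and has derivative at least $3/4$. Hence
\begin{equation}\label{eq:mono}
H_x^2\le2\int_{-\rho}^\rho\bigl|G(|t+u|)-G(|t|)\bigr|\dd t\le C\min\Bigl\{\eta,\int_0^{r_1}G(t)\dd t\Bigr\}.
\end{equation}

\emph{The term $\min(h,r)^\beta$.} Under Assumption~\ref{ass:miss}, \eqref{eq:mono} gives $H_x^2\le C\min(\eta,w)$. This is at most $CJ(\rho)$ if $\alpha=\infty$ or $w\le\eta$. Suppose that $\alpha<\infty$ and $w>\eta$. Bernoulli laws with logits $z$ and $z'$ have squared Hellinger distance at most $e^{\max(z,z')}(z-z')^2$. Treating $|t|\le2\eta$ and $|t|>2\eta$ separately, and using \eqref{eq:J}, we obtain
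\[
H_x^2\le\frac{C\eta^2}{w^{2\alpha}}\int_0^\rho(t+\eta)^{2\alpha-2}e^{-\{t/(2w)\}^\alpha}\dd t\le CJ(\rho).
\]
Thus $nH^2\le C\{n\rho^{2\beta+d}+I(\rho)\}$ in all cases. The choice $\rho=r_1\min(h,r)$ in \eqref{eq:assouad} gives the lower bound $c\min(h,r)^{2\beta}$.

\emph{The term $b_n$.} Let $\alpha=\infty$. If $\rho=r_1w$, every label on the support of $u$ is missing under both hypotheses. Hence $H=0$, which gives the bound $cw^{2\beta}$. This suffices unless $\beta>2$ and $w\le r_1h$. In that case take
\[
\rho=r_1h,\qquad\chi(z)=\{(w/\rho)^2-z^2\}\chi_0(z).
\]
The increasing map $t\mapsto t+u(x,t)$ fixes $\pm w$, so both hypotheses have the same region of missing labels. Thus $H_x=0$ and $nH^2\le C$, and \eqref{eq:assouad} gives $cw^4h^{2\beta-4}$.

\emph{The expert's error.} For $\zeta>0$, keep $\td=\delta_0$ under every hypothesis and take $\rho=r_1\min(h,\zeta^{1/\beta})$. Then $\|\td-\delta\|_\infty\le\zeta$ and $H_x=0$, which gives $c\min(\zeta,h^\beta)^2$. With $q=0$ and $\rho=r_1h$, the same argument gives $\Rk_{\mathrm{CC}}\ge ch^{2\beta}$. By \eqref{eq:eps-r}, the proof of Theorem~\ref{thm:main} is complete. \qed

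\begin{proof}[Proof of Theorem~\ref{thm:best}]
If $G\in\mathcal G_\gamma$, the constraint at $\delta_0$ gives $\int_0^{r_1}G\le C\gamma$. By \eqref{eq:hell} and \eqref{eq:mono},
\[
nH^2\le Cn\rho^{2\beta+d}+Cn\rho^{d-1}\min(\rho^\beta,\gamma).
\]
This is bounded when $(\rho/r_1)^\beta=\min[h^\beta,\max\{(n\gamma)^{-\beta/(d-1)},\eps_*\}]$, and \eqref{eq:assouad} gives the lower bound.

For the upper bound, \eqref{eq:volume} shows that $G_\alpha(\cdot/w)$ has missing-label fraction at most $Cw$. If $d\ge2$, take $w=\min(\gamma/C,\eps_*)$. Then $a_n+b_n\le C\eps_*$ for every $\alpha$, and $(n\eps_*)^{-\beta/(d-1)}=\eps_*$. If $d=1$, take $\alpha=\infty$ and $w=(\log n)^4/n$, so that $b_n=o(1/n)$. In both cases Theorem~\ref{thm:main} gives the stated order.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:active}]
For an active learner, the Kullback--Leibler divergence $\kappa$ between neighbouring hypotheses is at most $C\rho^{2\beta}$ times the expected number of queries in the support of their difference. Its average over hypotheses and translates is thus at most $Cn\rho^{2\beta+d-1}$. The two error probabilities sum to at least $e^{-\kappa}/2$. Take $\rho=r_1n^{-1/(2\beta+d-1)}$, apply Jensen's inequality, and argue as for \eqref{eq:assouad}.
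\end{proof}

\section{Proof of the Weibull error-rate expansion}\label{app:weibull}

\begin{proof}[Proof of Theorem~\ref{thm:weibull}]
Here constants depend on the mixture. Let $T$ be the $(k+1)$th smallest value of $|\delta(Y_i)|$, and put $\Psi(t)=\Pr\{|\delta(Y)|\le t\}$. For a small constant $t_1$ and $0<t\le t_1$, the set $\{|\delta|\le t\}$ consists of $K$ disjoint intervals. The $j$th has length of order $t$ and midpoint $y_j+O(t^2)$, and $\Psi(t)$ has order $t$. The variable $\Psi(T)$ has the $\mathrm{Beta}(k+1,n-k)$ distribution. Hence $\Pr(T>t_1)=o(n^{-2})$ and, for each fixed positive integer $m$,
\begin{equation}\label{eq:Tmoment}
\E(T^m\one\{T\le t_1\})=O\{(k/n)^m\}.
\end{equation}

Condition on $T\le t_1$, on the observation that attains $T$, and on the indices of the missing labels. The $k$ unlabelled features are independent draws from the mixture restricted to $\{|\delta|<T\}$. Independently, the other $n-k-1$ observations are draws restricted to $\{|\delta|>T\}$. For each endpoint of each of the $K$ intervals, consider its distance to the nearest unlabelled observation and its distance to the nearest labelled one. Call these the inner and outer distances. Exactly one of the $2K$ outer distances is zero, because an observation attains $T$.

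Let $\Omega$ be the event on which all of the following hold:
\begin{enumerate}[label=(\roman*),nosep]
\item $T\le t_1$, and each of the $K$ intervals contains an unlabelled observation;
\item every outer distance is below a small constant;
\item in each of the $K+1$ complementary intervals, a strict majority of the labels agree with Bayes' rule.
\end{enumerate}
Given $T\le t_1$, condition (i) is certain for $K=1$ and fails with probability at most $2e^{-ck}$ for $K=2$. Conditions (ii) and (iii) fail with probability $O(e^{-cn})$, the latter by Hoeffding's inequality. Thus $\Pr(\Omega^c)=o(n^{-2})$.

On $\Omega$, the rule has exactly $K$ boundaries and assigns the classes in the correct order. Its $j$th boundary satisfies
\begin{equation}\label{eq:yhat}
\widehat y_j-y_j=\tfrac14(D_1-D_2+D_3-D_4)+O(T^2).
\end{equation}
Here $D_1,D_2$ are the inner and outer distances at the left endpoint, and $D_3,D_4$ are the outer and inner distances at the right endpoint. The conditional probability that $\Omega$ occurs and a given distance exceeds $z$ is at most $e^{-ckz/T}$ for an inner distance and $e^{-cnz}$ for an outer one. By \eqref{eq:Tmoment}, $\E(D_i^4\one_\Omega)=O(n^{-4})$.

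We claim that the nonzero distances, multiplied by $np_Y(y_j)$, converge jointly to independent standard exponential variables $E_i$. For the outer distances this is the usual Poisson limit, since $T\to0$ in probability. For the inner distances, it suffices to consider subsequences along which $k\to\infty$ or $k$ is constant. If $k\to\infty$, then $n\Psi(T)/k\to1$ in probability, and the Poisson limit applies again. If $k$ is constant, then $K=1$. The rescaled length of the interval converges to a $\mathrm{Gamma}(k+1)$ variable, and the $k$ points in it are asymptotically uniform. The $k+1$ spacings therefore converge to independent standard exponentials. This proves the claim.

The rescaled signed sum in \eqref{eq:yhat} consequently converges to $E_1-E_2+E_3-E_4$ when no distance vanishes, and to $\pm(E_1-E_2-E_3)$ when one does. Both limits have second moment four. By the fourth-moment bound, \eqref{eq:Tmoment} and $k=o(n^{1/2})$,
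\[
\E\{(\widehat y_j-y_j)^2\one_\Omega\}=\frac{1+o(1)}{4n^2p_Y(y_j)^2},\qquad
\E\{|\widehat y_j-y_j|^3\one_\Omega\}=O(n^{-3}).
\]
Finally, Taylor expansion of \eqref{eq:excess} gives, on $\Omega$,
\[
R(\widehat\Cl_{\mathrm{mid}})-\err=\sum_{j=1}^K\Bigl\{\tfrac14p_Y(y_j)|\delta'(y_j)|(\widehat y_j-y_j)^2+O(|\widehat y_j-y_j|^3)\Bigr\}.
\]
The excess error rate is at most one on $\Omega^c$, so taking expectations completes the proof.
\end{proof}

\end{document}
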